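# A CORRELATION CAN CERTIFY EVERY LINEAR DECISION: THE PRICE IS THE SQUARED LOGARITHM OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulators and judges are validated by their correlation with real outcomes, and the standard coefficients leave open a regret that grows polynomially with the number of policies. We ask whether any correlation can do better. By a correlation we mean any inner product of two unit vectors, one computed from each table. If the user takes the top-scored of $K$ policies, none can: certifying a fixed regret demands accuracy of order $K^{-1/2}$.

A slightly randomised choice changes the answer. For every linear decision problem of dimension $d$ we construct a correlation $r$ and a rule whose regret, as a share of the worst possible, is at most $\eta+2(1-r)$, for any small $\eta$ fixed in advance. An evaluator that predicts differences between decisions to relative accuracy $\delta$ scores $r\ge 1-2\delta\ln^2(2d)/\eta^2$. The squared logarithm is necessary, up to powers of $\ln\ln d$, whatever the correlation and the rule.

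For per-cell accuracy we give a closed-form correlation and show that its rate is optimal. Our results also let a benchmark withhold its table. About a hundred bits, published before any evaluator exists, suffice to test a later one, whatever the size of the table.

## 1 Introduction

A correlation can certify which policy to use on each task. It can equally certify a router under a budget, an assignment under capacities, or a policy in a Markov decision process. Two changes to current practice suffice. Both tables are recoded before they are correlated, and the user hedges among decisions that the evaluator scores almost equally. This paper constructs the recoding and determines how accurate an evaluator it demands.

Our starting point is Anonymous (2026), who price the Pearson correlation between a table of real outcomes (a *board*) and an evaluator's scores. With $K$ policies and no board in hand, they bound the per-task regret by $\sqrt{K(1-r^2)/2}$. They recommend a rank-violation statistic instead, which converts to regret at a factor $K$. Viola (2026) shows that the Pearson, Kendall and Spearman coefficients all lose a power of $K$. Both papers price statistics already in use, for a few particular decisions. They leave open what the best correlation certifies, and whether a good one exists for a given decision.

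**Every decision has a correlation that certifies it.** Theorem 1 covers every decision whose value is linear in the board, with no assumption on the board or on the errors. It rests on a fact about all finite-dimensional norms. After a slight smoothing, regret and squared Euclidean distance bound each other within a factor logarithmic in the dimension (Prop. 1).

**The price is a squared logarithm.** For a fixed tolerance, accuracy of order $1/\ln^2 d$ suffices. Theorem 2 gives decisions on which no correlation and no rule tolerate more than $(\ln d)^{-2+o(1)}$.

**The hedge cannot be dropped.** If the user takes the evaluator's argmax, every correlation demands accuracy $O(K^{-1/2})$ (Thm. 3). The negative finding of Anonymous (2026) therefore extends to all correlations, and its cause is the rule.

| choice | decision | error measured | accuracy demanded at a fixed small tolerance |
|---|---|---|---|
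| argmax | per task, $K$ policies | per cell | $\Theta(K^{-1/2})$ (Thm. 3) |
| hedged | per task, $K$ policies, many tasks | per cell | $\Theta(1/\ln K)$ (Thm. 4) |
| hedged | the hardest of dimension $d$ | on decision values | $(\ln d)^{-2+o(1)}$ (Thms. 1, 2) |

**Why a correlation is worth having.** Correlations compose along a chain of evaluators, which rank violations do not. They can also be tested from a few bits of each table (Sec. 4). App. A proves all the statements.

## 2 What a correlation can certify

**Setting.** A board $p$ and an evaluator $y$ are vectors over $N$ cells. A *decision problem* is a compact convex set $X\subset\mathbb R^N$ of affine dimension $d\ge1$, in which $x$ has value $\langle p,x\rangle$. Convexity means that decisions may be randomised. The regret of $x$, and the worst regret the board admits, are
$$R_p(x)=\max_{x'\in X}\langle p,x'-x\rangle,\qquad L(p)=\max_{x,x'\in X}\langle p,x'-x\rangle .$$
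The per-task decision on $K$ policies and $T$ tasks is $X=\{x\ge0:\sum_i x_{it}=1/T\text{ for all }t\}$. Shipping one policy, routing under a budget and choosing from a class of routers give convex subsets of it. The occupancy measures of a Markov decision process are another example, with $p$ the true reward and $y$ a proxy.

A *rule* $\psi$ maps score tables to $X$. A *correlation* is a function
$$\rho(p,y)=\langle\phi(p),\phi(y)\rangle,$$
where $\phi$ maps tables to unit vectors of a real Hilbert space. The coefficients of Pearson, Spearman and Kendall have this form (Daniels, 1944), whether pooled or averaged within tasks. So does every positive semidefinite kernel with unit diagonal.

**Two gauges.** In the *relative* gauge we consider tables with $L>0$. Regret is $R_p(x)/L(p)$, and $y$ is $\delta$-accurate when
$$\operatorname{err}(y,p)=\inf_{\alpha>0}\frac{L(\alpha y-p)}{L(p)}\le\delta .$$
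This asks only that the rescaled evaluator predict differences in value between decisions. Its errors on single cells may be large. In the *per-cell* gauge tables lie in $[0,1]^N$, regret is $R_p(x)$, and $y$ is $\delta$-accurate when $\|y-p\|_\infty\le\delta$.

A useful correlation must be high for accurate evaluators and lower for costly ones.

**Definition 1.** A pair $(\rho,\psi)$ *certifies $\varepsilon$ at accuracy $\delta$* if there is $s\ge0$ such that, for all $p$ and $y$:

* (a) if $y$ is $\delta$-accurate for $p$, then $\rho(p,y)\ge1-s$;
* (b) if $\rho(p,y)\ge1-3s$, then $\psi(y)$ has regret at most $\varepsilon$ on $p$.

For instance, accurate evaluators score at least .99, and any evaluator scoring .97 is safe. Some gap between the two levels is needed. Otherwise nearly orthogonal vectors could encode any symmetric relation on finitely many tables in the last decimals of $\rho$. Our upper bounds hold, with other constants, for any fixed factor in place of 3.

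Regret is asymmetric and obeys no triangle inequality, so it does not resemble a Euclidean distance. A small change of norm makes it comparable to the square of one.

**Proposition 1 (regret is nearly Euclidean).** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, let $0<\eta\le1/3$, and put $\lambda=\ln(2d)/\eta$. There is a norm $\|\cdot\|'$ with*
$$e^{-\eta/2}\|\cdot\|\le\|\cdot\|'\le e^{\eta/2}\|\cdot\|,$$
*and a map $u$ from $\mathbb R^d\setminus\{0\}$ to the Euclidean unit sphere of $\mathbb R^d$, constant on rays, with the following property. For all nonzero $p,y$, and every $w$ of dual $\|\cdot\|'$-norm one with $\langle y,w\rangle=\|y\|'$,*
$$\frac{\pi}{2\lambda}\big(1-\langle u(p),u(y)\rangle\big)\ \le\ 1-\frac{\langle p,w\rangle}{\|p\|'}\ \le\ \frac{2\lambda}{\pi}\big(1-\langle u(p),u(y)\rangle\big).\tag{1}$$

The middle term is the share of the optimal value lost by optimising $y$ over the dual ball when the truth is $p$. The proof interpolates between the norm and its dual, so that the norm halfway between them is Euclidean. Boards and optimal decisions both extend to holomorphic functions on a strip, and their pairing has modulus at most one. Near the edge of the strip that pairing measures regret, and at the centre it is a correlation. Harnack's inequality compares the two.

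**Theorem 1 (every decision).** *For every decision problem of dimension $d$ and every $0<\eta\le1/3$ there are a correlation $\rho$, with features in $\mathbb R^d$, and a rule $\psi$ such that, whenever $L(p),L(y)>0$,*
$$\frac{R_p(\psi(y))}{L(p)}\le\eta+\lambda\big(1-\rho(p,y)\big),\qquad 1-\rho(p,y)\le2\lambda\operatorname{err}(y,p),\tag{2}$$
*where $\lambda=\ln(2d)/\eta$. In particular, in the relative gauge, every $0<\varepsilon\le2/3$ can be certified at accuracy $\varepsilon^3/(48\ln^2(2d))$.*

The conversion is linear in $1-\rho$ and does not read the board. Its dependence on the dimension can be removed. The Gaussian kernel $r=\exp(-\lambda(1-\rho))$ is again a correlation, and $\min\{1,t\}\le2(1-e^{-t})$ for $t\ge0$. Hence
$$R_p(\psi(y))\le\big(\eta+2(1-r)\big)L(p),\qquad 1-r\le2\lambda^2\operatorname{err}(y,p).$$
In this form the dimension affects only how accurate an evaluator must be to be sure of a high score.

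## 3 The accuracy any correlation must demand

All our lower bounds compare two random perturbations of a table. The first moves every coordinate slightly and leaves the evaluator accurate. The second moves a few coordinates a long way and makes it costly. We arrange that no correlation is more sensitive to the second than to the first.

**Lemma 1 (two perturbations).** *Let $P,Q$ be Markov kernels on a finite set $\Omega$, reversible for a law $\nu$, with $0\preceq P\preceq Q$ as operators on $L^2(\nu)$. Draw $\omega\sim\nu^{\otimes\ell}$. Obtain $\omega'$ by applying $P$ independently to every coordinate of $\omega$, and $\omega''$ by applying $Q$. If a correlation on $\Omega^\ell$ has $\rho(\omega,\omega')\ge1-s$ almost surely, then every event for $(\omega,\omega'')$ of probability at least $1/3$ contains a pair with $\rho(\omega,\omega'')\ge1-3s$.*

Theorem 1 uses Harnack's inequality once in each direction, which might suggest that one logarithm is an artefact. Both are needed.

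**Theorem 2 (the square is necessary).** *There is an absolute constant $C$ such that, for all large $d$, some decision problem of dimension at most $d$ has the following property. In the relative gauge, no correlation and no rule certify any $\varepsilon<1/4$ at accuracy*
$$C\,\frac{(\ln\ln d)^5}{\ln^2d}.$$
*Hence, for each fixed $0<\varepsilon<1/4$, the largest error that every decision problem of dimension at most $d$ tolerates is $(\ln d)^{-2+o(1)}$.*

The hard problem is a choice among routers between two policies. A hidden state has $n$ blocks of $n$ bits, and a router is good only if it matches every block. Redrawing one bit in each block barely changes any router's value, whereas redrawing one whole block ruins it. Such a conjunction of $n$ conditions has a polynomial approximation of degree about $\sqrt n$. It therefore fits in dimension about $e^{\sqrt n}$, which is the source of the square.

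The *greedy* rule takes a top-scored policy on each task. As in Anonymous (2026), a certificate for it must cover every way of breaking ties.

**Theorem 3 (no correlation rescues the argmax).** *Consider the per-task decision with $K\ge25$, any $T$, and the greedy rule.*

* (i) *In the relative gauge, no correlation certifies any $\varepsilon<1/2$ at accuracy $20/\sqrt K$.*
* (ii) *In the per-cell gauge at accuracy $0<\delta\le1/2$, no correlation certifies any $\varepsilon<\min\{1,\delta\sqrt K\}/20$, and some correlation certifies $3\delta\sqrt K$.*

The correlation attaining (ii) is essentially mean squared error. For the argmax, then, no recoding improves on a quadratic statistic by more than a constant. Ties are not the cause: the lower bounds hold for evaluators with a unique argmax once the 3 of Definition 1 is replaced by 8.

## 4 What to publish

**A closed form.** Suppose every $x\in X$ is a probability vector over the cells, as in all the routing examples, and accuracy is measured per cell. Let $H$ be Shannon entropy and $H_X=\max_XH-\min_XH\le\ln N$. For $0<\tau\le1$ define
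$$\psi(y)=\arg\max_{x\in X}\{\langle y,x\rangle+\tau H(x)\},\qquad \rho(p,y)=\sum_j\sqrt{\psi_j(p)\psi_j(y)}\,\cos(p_j-y_j).\tag{3}$$
This is a correlation, with features $\sqrt{\psi_j(p)}\,(\cos p_j,\sin p_j)$. It counts a cell to the extent that both tables would use it. For the per-task decision $\psi$ is the taskwise softmax and $H_X=\ln K$.

**Theorem 4 (per-cell accuracy).**

(i) *For all $p,y\in[0,1]^N$, the pair (3) satisfies*
$$R_p(\psi(y))\le\tau H_X+\tfrac52\big(1-\rho(p,y)\big),\qquad 1-\rho(p,y)\le\|y-p\|_\infty^2/\tau^2 .$$
*For the per-task decision with $K\ge3$ and $0<\delta\le1$, a suitable $\tau$ certifies $9(\delta\ln K)^{2/3}$ at per-cell accuracy $\delta$.*

(ii) *There is an absolute $c_0>0$ such that, if $K\ge\max\{3,\delta^{-8}\}$, $T\ge1/\delta$ and $\delta\ln K\le c_0$, then no correlation and no rule certify less than $(\delta\ln K)^{2/3}/1152$ for that decision at that accuracy.*

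Entropy does not replace Theorem 1. To measure errors on decision values, one would apply (3) with a cell for each pure decision. That costs the logarithm of their number, which can be of order $d$ or unbounded.

**A fingerprint in place of the board.** A benchmark may wish to keep its board hidden and still let others validate against it.

**Corollary 1.** *Fix a decision problem of dimension $d$, $0<\varepsilon\le2/3$ and $0<\alpha<1$. Let $\psi$ be the rule of Theorem 1 at $\eta=\varepsilon/2$. Using public randomness, a benchmark can publish $\lceil24\ln(1/\alpha)\rceil$ bits about $p$ that support the following test of any $y$ chosen independently of that randomness.*

* *If $\operatorname{err}(y,p)\le\varepsilon^3/(256\ln^2(2d))$, the test accepts with probability at least $1-\alpha$.*
* *If $R_p(\psi(y))>\varepsilon L(p)$, it rejects with probability at least $1-\alpha$.*

At $\alpha=.01$ this is 111 bits. For the greedy rule, such a test at any fixed accuracy needs $\Omega(K)$ bits (App. A).

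**Chains of evaluators.** A world model may be validated against a simulator that was itself validated against hardware. Since $\sqrt{2(1-\rho)}$ is a Euclidean distance, links with correlations $\rho_1,\dots,\rho_k$ give an end-to-end correlation satisfying
$$1-\rho\le\Big(\sum_j\sqrt{1-\rho_j}\Big)^2.$$
Theorems 1 and 4 then apply unchanged. The mean maximum rank violation has no such property. Take $p=(1,t,0)$, $y=(1,1-t,0)$ and $z=(1-t,1,0)$ with small $t>0$. The statistic is $0$ for $y$ against $p$ and $2t/3$ for $z$ against $y$, yet the choice of $z$ loses $1-t$.

**Recommendation.** A benchmark that compares many policies and reports a correlation should publish:

1. The decision set for which the correlation was built.
2. The hedged rule it licenses, with its parameter $\eta$ or $\tau$.
3. The recoded correlation, using (3) where accuracy is declared per cell.
4. The fingerprint of Cor. 1, if the board is withheld.

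## 5 Related work

Anonymous (2026) and Viola (2026) are closest in purpose, and Landesberg (2026) shows that a pooled correlation does not determine best-of-$n$ performance. These works price given statistics under the greedy rule. We optimise over all correlations and all rules. Gleave et al. (2021) bound regret by a Pearson distance between canonicalised rewards. Skalse et al. (2024) identify a class of reward distances, equivalent up to constants, that control it. Our question is how well a Euclidean distance can do as the dimension grows.

The map $u$ is an instance of the map of Daher (1995) between spheres of interpolation spaces. Andoni et al. (2018) prove Hölder estimates for that map after perturbing an arbitrary norm, and arXiv:2612.37423 treats interpolation families. The Hölder exponent of Andoni et al. degenerates as the perturbation shrinks, and their application loses $\exp(\tilde O(\sqrt{\ln d}))$. Proposition 1 compares Euclidean distance with regret instead of with the norm. To our knowledge its linear two-sided estimate is new. Naor (2021) embeds the square root of any norm with average distortion $O(\sqrt{\ln d})$, a single logarithm on our scale, using a map that depends on a distribution. Our map must serve every pair, and Theorem 2 shows that this problem has a different answer.

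Spectral obstructions such as Lemma 1 are standard in metric embedding (Linial et al., 1995). Theorem 3 adapts the torus argument behind metric cotype (Mendel & Naor, 2008). Theorem 2 borrows the Chebyshev approximation of a conjunction from Nisan & Szegedy (1994). The stability of entropic regularisation is classical, and the fingerprint's hash is a one-bit version of that of Datar et al. (2004).

## 6 Scope and limitations

The board is treated as exact, so nothing here addresses sampling error or new policies. The regret of a hedged choice is an expectation over its randomisation. A reader holding both tables can compute that regret directly.

The gains are asymptotic, and we claim none on boards with a handful of policies. We do not analyse the cost of computing $u$, and we do not know whether the power of $\varepsilon$ in Theorem 1 is optimal. The hard boards of Theorem 2 have a small range $L$, so that theorem concerns relative regret. Corollary 1 does not protect against an evaluator fitted to the published bits.

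## References

A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn and E. Waingarten. Hölder homeomorphisms and approximate nearest neighbors. *FOCS*, 2018.

Anonymous. Correlation does not certify a policy choice: what benchmarks should publish instead. Under review for ICLR 2027, 2026.

Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68, 2004.

J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

Bi-Hölder maps between spheres of Banach spaces via complex interpolation of families. arXiv:2612.37423, 2026.

A. P. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Math.* 24, 1964.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.

M. Daher. Homéomorphismes uniformes entre les sphères unité des espaces d'interpolation. *Canad. Math. Bull.* 38, 1995.

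H. E. Daniels. The relation between measures of correlation in the universe of sample permutations. *Biometrika* 33, 1944.

M. Datar, N. Immorlica, P. Indyk and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*, 2004.

A. Gleave, M. Dennis, S. Legg, S. Russell and J. Leike. Quantifying differences in reward functions. *ICLR*, 2021.

E. Landesberg. When LLM judge scores look good but best-of-N decisions fail. arXiv:2603.12520, 2026.

N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 1995.

M. Mendel and A. Naor. Metric cotype. *Ann. of Math.* 168, 2008.

A. Naor. An average John theorem. *Geom. Topol.* 25, 2021.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.

J. Skalse, L. Farnik, S. R. Motwani, E. Jenner, A. Gleave and A. Abate. STARC: a general framework for quantifying differences between reward functions. *ICLR*, 2024.

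M. Viola. Ninety-six percent correct: what an evaluator's agreement with reality guarantees about decision regret. arXiv:2611.41627, 2026.

## A Proofs

**Standing conventions.** The pairing $\langle v,w\rangle=\sum_jv_jw_j$ is bilinear, also on $\mathbb C^d$, and dual norms refer to it. The Euclidean norm is $|\cdot|$.

Given norms $\|\cdot\|_0,\|\cdot\|_1$ on $\mathbb C^d$ and $0<t<1$, the complex interpolation norm is
$$\|v\|_t=\inf_F\ \max_{j\in\{0,1\}}\ \sup_{\xi\in\mathbb R}\|F(j+i\xi)\|_j .$$
The infimum is over bounded continuous $F$ on $\{0\le\operatorname{Re}z\le1\}$, holomorphic inside, with $F(t)=v$. Exchanging the two norms replaces $t$ by $1-t$. We use Calderón's duality theorem: in finite dimension, the dual of $\|\cdot\|_t$ equals the interpolation norm at $t$ of the two dual norms (Calderón, 1964; Bergh & Löfström, 1976, Cor. 4.5.2).

### A.1 The construction

**Proof of Proposition 1.**

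*The scale of norms.* Let $B\subset\mathbb R^d$ be the unit ball of the dual norm. On $\mathbb C^d$ put $\|v\|_0=\max_{w\in B}|\langle v,w\rangle|$, which extends $\|\cdot\|$, and let $\|\cdot\|_1$ be its dual.

By John's theorem we may choose coordinates, dually for vectors and functionals, in which $B$ lies between the Euclidean balls of radii $1$ and $\sqrt d$. Then $|v|/\sqrt2\le\|v\|_0\le\sqrt d\,|v|$. After rescaling the coordinates, $\|\cdot\|_0$ is within a factor $(2d)^{1/4}$ of $|\cdot|$ on either side, and so is its dual. The two norms are therefore within $D=\sqrt{2d}$ of each other. The three-lines theorem and the test function $D^{t-z}v$ give
$$D^{-t}\|v\|_0\le\|v\|_t\le D^t\|v\|_0 .\tag{4}$$
Put $\theta=1/\lambda<1/2$, so that $D^\theta=e^{\eta/2}$, and let $\|\cdot\|'$ be the restriction of $\|\cdot\|_\theta$ to $\mathbb R^d$.

By the duality theorem, the dual of $\|\cdot\|_t$ is $\|\cdot\|_{1-t}$. In particular, for real $v$,
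$$|v|^2=\langle v,v\rangle\le\|v\|_{1/2}^2 .\tag{5}$$
Both endpoint norms are invariant under complex conjugation. So is every $\|\cdot\|_t$, as one sees by replacing $F(z)$ with $\overline{F(\bar z)}$. Taking real parts therefore increases none of them.

It follows that the dual $\|\cdot\|'$-norm of a real $w$ equals $\|w\|_{1-\theta}$. Indeed, a complex test vector can be rotated until its pairing with $w$ is real, and then replaced by its real part.

*Extensions.* Let $v$ be real with $\|v\|_t=1$. We claim there is a holomorphic $F$ on the open strip with
$$F(t)=v,\qquad\|F(z)\|_{\operatorname{Re}z}\le1,\qquad F\text{ real on }(0,1).\tag{6}$$
Take $F_k$ within $1/k$ of the infimum defining $\|v\|_t$. Vertical translation gives $\|F_k(z)\|_{\operatorname{Re}z}\le1+1/k$. By (4) the sequence is uniformly bounded, so Montel's theorem gives a subsequential limit $F$. Replace it by $\frac12(F(z)+\overline{F(\bar z)})$ to obtain (6).

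For each ray choose an extension $F_p$ of $p/\|p\|'$ at $t=\theta$, and define $u(p)=F_p(1/2)$.

Given $y$ and $w$ as in the statement, take an extension of $w$ at $t=1-\theta$ and compose it with $z\mapsto1-z$. The result $G$ is real on $(0,1)$, with $G(\theta)=w$ and $\|G(z)\|_{1-\operatorname{Re}z}\le1$. By duality,
$$h_p(z)=\langle F_p(z),G(z)\rangle$$
is holomorphic with $|h_p|\le1$, for every $p$.

*The centre of the strip.* Since $h_y(\theta)=1$, the maximum principle gives $h_y\equiv1$. Thus $\langle u(y),G(1/2)\rangle=1$, while both vectors are real and have Euclidean norm at most one by (5). Hence $G(1/2)=u(y)$ is a unit vector. Every $y\neq0$ has some such $w$, so $u$ maps into the sphere. We obtain
$$h_p(1/2)=\langle u(p),u(y)\rangle,\qquad h_p(\theta)=\langle p,w\rangle/\|p\|' .$$

*Harnack's inequality.* The function $1-\operatorname{Re}h_p$ is nonnegative and harmonic. The map $z\mapsto\tan(\frac\pi2(z-\frac12))$ sends the strip conformally onto the unit disc, with $1/2\mapsto0$ and $\theta\mapsto-a$, where $a=\tan(\frac\pi4-\frac{\pi\theta}2)$. So each of the values of $1-\operatorname{Re}h_p$ at $\theta$ and $1/2$ is at most
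$$\frac{1+a}{1-a}=\cot\frac{\pi\theta}2\le\frac{2\lambda}\pi$$
times the other. This is (1). ∎

**Proof of Theorem 1.** Modulo tables with $L=0$, boards form a $d$-dimensional space with norm $L$ and dual unit ball $X-X$. Apply Proposition 1 and put $\rho(p,y)=\langle u(p),u(y)\rangle$.

For each $y$ choose a functional $w$ as in the proposition. Then $\langle v,w\rangle\le\|v\|'\le e^{\eta/2}L(v)$ for all $v$. So $e^{-\eta/2}w=x-x'$ for some $x,x'\in X$, and we define $\psi(y)=x$. Write $b=\langle p,w\rangle/\|p\|'\le1$.

*Regret.* If $b\ge0$, then
$$R_p(x)=R_p(x')-\langle p,x-x'\rangle\le L(p)-e^{-\eta/2}b\|p\|'\le(1-e^{-\eta}b)L(p)\le(\eta+1-b)L(p).$$
If $b<0$ the final bound holds because $R_p(x)\le L(p)$. By (1), $1-b\le\lambda(1-\rho)$.

*Accuracy.* Let $v=\alpha y-p$ with $\alpha>0$. Then $\langle p,w\rangle=\|\alpha y\|'-\langle v,w\rangle\ge\|p\|'-2\|v\|'$. Hence $1-b\le2e^\eta L(v)/L(p)$. Take the infimum over $\alpha$, and use (1) with $2e^{1/3}/\pi<1$. This gives the second inequality of (2).

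Finally take $\eta=\varepsilon/2$ and $s=2\lambda\delta$. A correlation of at least $1-3s$ leaves relative regret at most $\varepsilon/2+6\lambda^2\delta$, which equals $\varepsilon$ at the stated accuracy. ∎

### A.2 The lower bounds

**Proof of Lemma 1.** Tensor products of positive semidefinite operators are positive semidefinite, so
$$Q^{\otimes\ell}-P^{\otimes\ell}=\sum_{j=1}^\ell P^{\otimes(j-1)}\otimes(Q-P)\otimes Q^{\otimes(\ell-j)}\succeq0 .$$
Apply this to each coordinate of the feature map and sum. This gives $\mathbb E\rho(\omega,\omega'')\ge\mathbb E\rho(\omega,\omega')\ge1-s$. The nonnegative variable $1-\rho(\omega,\omega'')$ has mean at most $s$, so it cannot exceed $3s$ throughout an event of probability at least $1/3$. ∎

**Proof of Theorem 2.** Let $n$ be large and even, and put $q=\lceil\ln n\rceil+1$ and $k=\lceil8\sqrt n\rceil$.

*A polynomial.* With $\mathrm{Ch}_k$ the Chebyshev polynomial of degree $k$, let
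$$g(S)=\frac{n\,(1-\mathrm{Ch}_k(1-S/n))}{k^2S}.$$
This is a polynomial of degree $k-1$, equal to $(\sin k\alpha/(k\sin\alpha))^2$ at $S=2n\sin^2\alpha$. So $g(0)=1$ and
$$0\le g(S)\le\min\{1,1/(32S)\}\quad\text{on }(0,2n].$$
Markov's inequality for polynomials gives $|g'|\le(k-1)^2/n\le64$ there. Also $Sg'(S)=\mathrm{Ch}_k'(1-S/n)/k^2-g(S)$ has modulus at most 2. Hence
$$(1+S)|g'(S)|\le66 .\tag{7}$$

*The values.* Let $\Omega=\{\pm1\}^n$. For $x,\omega\in\Omega^n$ put
$$c_i=\frac{\langle x_i,\omega_i\rangle}n,\qquad z_i=1-c_i^2,\qquad S=\sum_{i=1}^nz_i^q,\qquad V(x,\omega)=g(S)\in[0,1].$$
Then $V(\omega,\omega)=1$, and $V(x,\omega)\le1/32$ whenever some $c_i=0$.

For $z\in[0,1]$ we have $z^{q-1}\le ez^q+1/n$, as one checks separately for $z\ge1/e$ and $z<1/e$. Regard $V$ as a function of $c\in[-1,1]^n$. By (7),
$$\sum_i\Big|\frac{\partial V}{\partial c_i}\Big|\le2q|g'(S)|\sum_iz_i^{q-1}\le2q|g'(S)|(eS+1)\le360q .\tag{8}$$

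*The decision problem.* The function $V(x,\cdot)$ has degree at most $J=2qk$ in the $n^2$ signs of $\omega$. Write
$$V(x,\omega)=\sum_{|A|\le J}v_{x,A}\chi_A(\omega),$$
where $\chi_A$ is the product of the signs in $A$. These are Fourier coefficients of a function bounded by one, so $|v_{x,A}|\le1$.

Create one task for each such $A$, giving $T\le(n^2+1)^J$ tasks, and two policies. On the board $p^\omega$ their success rates on task $A$ are $(1\pm\chi_A(\omega))/2$. Router $x$ uses them with probabilities $(1\pm v_{x,A})/2$, so its mean success is
$$\tfrac12+V(x,\omega)/(2T).$$
Let $X$ be the convex hull of these routers. Its dimension is at most $T$. Measure values in units of $1/(2T)$. Then $1/2\le L(p^\omega)\le1$, and router $x$ has regret $1-V(x,\omega)$.

*The two perturbations.* Let $\nu$ be uniform on $\Omega$. Let $P$ redraw one uniformly chosen bit of a block. Let $Q$ redraw the whole block with probability $1/n$. On a character of degree $j\ge1$ their eigenvalues are $1-j/n$ and $1-1/n$, so $0\preceq P\preceq Q$.

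Applying $P$ to every block moves each $c_i$ by at most $2/n$. By (8), every router's value moves by at most $720q/n$. Hence
$$\operatorname{err}(p^\omega,p^{\omega'})\le2880q/n .$$

Now let the evaluator be $p^\omega$ and the board $p^{\omega''}$. Fix $\omega$ and a router $x$. With probability at least $1-1/e$ some block is redrawn. Given this, the first redrawn block $i$ is uniform, so $\mathbb Ec_i^2=1/n$. Thus $S\ge1-qc_i^2\ge1/2$ with conditional probability at least $1-2q/n$, and then $V\le1/16$. For large $n$,
$$\mathbb E[1-V(x,\omega'')\mid\omega]\ge\Big(1-\frac1e\Big)\Big(1-\frac{2q}n\Big)\frac{15}{16}\ge\frac12 .$$
By linearity the same holds for the mixture $\psi(p^\omega)$, whatever the rule. Its regret lies in $[0,1]$ and has mean at least $1/2$. So it is at least $1/4\ge L(p^{\omega''})/4$ with probability at least $1/3$. By Lemma 1, condition (a) of Definition 1 at accuracy $2880q/n$ contradicts condition (b) for every $\varepsilon<1/4$.

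*The dimension.* We have $\ln T\le C_1\sqrt n\ln^2n$ for an absolute $C_1$. Take the largest even $n$ for which this bound is at most $\ln d$. Then $n=\Theta(\ln^2d/(\ln\ln d)^4)$ and $q=O(\ln\ln d)$, which gives the stated accuracy. The last sentence of the theorem follows by combining this with Theorem 1. ∎

**Proof of Theorem 3.** Fix an integer $1\le m\le\sqrt K/5$ and a step $\delta\le1/(2m)$. Let $\Omega$ be the cycle of length $4m$ with the uniform law. Assign to $j\in\Omega$ the outcome $\delta\min\{m,\operatorname{dist}(j,0)\}$. A point of $\Omega^{K-2}$ gives the outcomes of $K-2$ policies. Add two policies with outcomes $0$ and $m\delta$, and repeat this column on every task. Every such board has $L=m\delta$.

Let $P$ stay put with probability $1/2$ and otherwise move to a random neighbour. Its eigenvalues on functions of mean zero lie in $[0,\cos^2(\pi/4m)]$, and $\sin^2(\pi/4m)\ge1/(2m^2)$. Let $Q$ redraw the state with probability $1/(2m^2)$. Then $0\preceq P\preceq Q$. A step of $P$ in every coordinate has per-cell error at most $\delta$ and relative error at most $2/m$.

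Take the evaluator from $\omega$ and the board from $\omega''$. At least half the cycle has outcome $m\delta$, and at least a quarter has outcome at most $m\delta/2$. So each free policy, independently and with probability at least $1/(16m^2)$, is top-scored and has regret at least $m\delta/2$. Since $K-2\ge16m^2$, some policy does so with probability at least $1-1/e$. Lemma 1 gives such a pair at correlation at least $1-3s$.

For (i) take $m=\lfloor\sqrt K/5\rfloor\ge\sqrt K/10$ and $\delta=1/(2m)$. For the lower bound in (ii) take $m=\lfloor\min\{\sqrt K/5,1/(2\delta)\}\rfloor$.

Raising the offending score by $\delta$ makes it the unique maximum, and the new table is accurate for the old one. By the triangle inequality for $\sqrt{1-\rho}$, its correlation with the board is at least $1-(1+\sqrt3)^2s\ge1-8s$. This proves the remark on ties.

For the upper bound use $\rho=\frac1{KT}\sum_{i,t}\cos(p_{it}-y_{it})$ and $s=\delta^2/2$. We have
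$$\tfrac{11}{24}v^2\le1-\cos v\le\tfrac12v^2\qquad(|v|\le1).\tag{9}$$
So condition (a) holds, and $\rho\ge1-3s$ forces a mean squared error of at most $36\delta^2/11$. The greedy loss on task $t$ is at most $\sqrt2\,|p_{\cdot t}-y_{\cdot t}|$. By Cauchy–Schwarz the regret is at most $\delta\sqrt{72K/11}\le3\delta\sqrt K$. ∎

### A.3 The closed form and the fingerprint

**Proof of Theorem 4(i).** Write $a=\psi(p)$, $b=\psi(y)$, $v=p-y$, and
$$U=\sum_j(\sqrt{a_j}-\sqrt{b_j})^2,\qquad W=\sum_j\sqrt{a_jb_j}\,v_j^2 .$$
By (9), $\frac12U+\frac{11}{24}W\le1-\rho\le\frac12U+\frac12W$.

*Regret.* Let $x^\star$ be optimal for $p$. The definitions of $a$ and $b$ give
$$\langle p,x^\star-a\rangle\le\tau(H(a)-H(x^\star)),\qquad\langle y,a-b\rangle\le\tau(H(b)-H(a)).$$
Adding them gives $R_p(b)\le\tau H_X+\langle v,a-b\rangle$. Factor $a_j-b_j$ as a difference of squares, and note that $\sum_jv_j^2(\sqrt{a_j}+\sqrt{b_j})^2\le U+4W$. Then
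$$\langle v,a-b\rangle\le\sqrt{U(U+4W)}\le\tfrac54U+W\le\tfrac52(1-\rho).$$

*Accuracy.* The vector $a$ minimises $\mathrm{KL}(\cdot\,\|\,\mu)$ over the convex set $X$, where $\mu_j\propto e^{p_j/\tau}$. Such a minimiser satisfies $\mathrm{KL}(b\|\mu)\ge\mathrm{KL}(b\|a)+\mathrm{KL}(a\|\mu)$ for every $b\in X$ (Csiszár, 1975). That is,
$$\langle p,a-b\rangle+\tau(H(a)-H(b))\ge\tau\,\mathrm{KL}(b\|a).$$
Add the same inequality with the roles of $p$ and $y$ exchanged. Each divergence is at least $-2\ln\sum_j\sqrt{a_jb_j}\ge U$, so
$$2\tau U\le\langle v,a-b\rangle\le2\|v\|_\infty\sqrt U .$$
Thus $U\le\|v\|_\infty^2/\tau^2$. Also $W\le\|v\|_\infty^2$ and $\tau\le1$, which gives the second inequality. For the certificate take $\tau=(\delta^2/\ln K)^{1/3}$ and $s=\delta^2/\tau^2$. ∎

**Proof of Theorem 4(ii).** Put
$$\beta=(\delta\ln K)^{1/3},\qquad n=\lfloor1/\delta\rfloor,\qquad m=\lceil\ln K/(4\beta)\rceil,\qquad\gamma=\beta^2/72 .$$
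For small $c_0$, both $\beta$ and $\delta$ are small, $K$ is large, and $2m\le n$.

Each cell has a level $j\in\{0,\dots,n\}$ and outcome $j\delta$. Its law is $\nu_j=w_j/Z$, where
$$w_j=\exp\big(-\beta(j-n+2m)_+\big),\qquad Z=\sum_jw_j\le n+1 .$$
Let $A=\{n-m,\dots,n\}$. For $j\in A$ we have $w_j\le K^{-1/4}\le n^{-2}$. Also $K\nu_n\ge e^{-2\beta}K^{3/8}/2$. Call a task *good* if at least two of its policies have level $n$. For small $c_0$, each task is good with probability at least $.9$.

*The two perturbations.* Let $P$ move from $j$ to $j-1$ with probability $1/4$, and to $j+1$ with probability $w_{j+1}/(4w_j)$, where those levels exist. Let $Q$ move from $j\in A$ to $0$ with probability $\gamma$, and from $0$ to $j\in A$ with probability $\gamma w_j$. Otherwise both stay put.

Both kernels are reversible, and $Q$ leaves any level with probability at most $\gamma$. Since $P$ stays put with probability at least $1/2$, we have $P\succeq0$. With $\Delta_k=f_k-f_{k-1}$,
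$$\langle f,(I-P)f\rangle_\nu=\frac1{4Z}\sum_{k=1}^nw_k\Delta_k^2,\qquad\langle f,(I-Q)f\rangle_\nu=\frac\gamma Z\sum_{j\in A}w_j(f_j-f_0)^2 .$$

We compare these by a discrete Hardy inequality. Let $\kappa=(1-e^{-\beta/2})^{-1}\le3/\beta$. Summing geometric series gives
$$\sum_{k=1}^jw_k^{-1/2}\le n+\kappa w_j^{-1/2}\le2\kappa w_j^{-1/2}\quad(j\in A),\qquad\sum_{j\in A,\,j\ge k}w_j^{1/2}\le\kappa w_k^{1/2}.$$
By Cauchy–Schwarz,
$$\sum_{j\in A}w_j(f_j-f_0)^2\le2\kappa\sum_{j\in A}w_j^{1/2}\sum_{k\le j}w_k^{1/2}\Delta_k^2\le\frac{18}{\beta^2}\sum_kw_k\Delta_k^2 .$$
The choice of $\gamma$ now gives $P\preceq Q$. A step of $P$ in all $KT$ cells has per-cell error at most $\delta$.

*The regret.* Take the evaluator from $\omega$ and the board from $\omega''$, and condition on $\omega$. Consider any policy on a task that is good in $\omega$. Some other policy has level $n$, and independently keeps it with probability at least $1/2$.

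* If the chosen policy's level is in $A$, it falls to $0$ with probability $\gamma$. It then trails level $n$ by $n\delta\ge1/2$.
* Otherwise it stays put with probability at least $1/2$. It then trails level $n$ by at least $m\delta\ge\beta^2/4\ge\gamma$.

Every policy, and hence every mixture, therefore has expected loss at least $\gamma/4$ on that task.

By Markov's inequality, at least half the tasks are good with probability at least $.8$. Given such an $\omega$, the rule's choice is fixed and the task losses are independent variables in $[0,1]$. Their sum has variance at most its mean $M$, and for small $c_0$
$$M\ge T\gamma/8\ge\ln K/(576\beta)\ge8 .$$
By Chebyshev's inequality the sum is at least $M/2$ with probability at least $1/2$. So the regret is at least $\gamma/16=\beta^2/1152$ with probability at least $.4$, and Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** Put $\sigma^2=\varepsilon/\lambda$ and $t=|u(p)-u(y)|/\sigma$, so that $t^2=2\lambda(1-\rho)/\varepsilon$. By (2), an evaluator of the stated accuracy has $t\le1/4$, and one of relative regret above $\varepsilon$ has $t>1$.

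Each published bit is the parity of $\lfloor\langle\xi,u(p)\rangle/\sigma+\zeta\rfloor$, with a fresh public standard Gaussian $\xi\in\mathbb R^d$ and uniform $\zeta\in[0,1]$. The tester computes the same bits from $y$. Corresponding bits differ with probability
$$f(t)=\mathbb E\operatorname{dist}(t\xi_1,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{k\ge1\text{ odd}}\frac{e^{-\pi^2k^2t^2/2}}{k^2},$$
by the Fourier series of the triangle wave. For $t\le1/4$ the first expression is at most $t\sqrt{2/\pi}<.2$. For $t\ge1$ the second is at least $\frac12(1-e^{-\pi^2/2})>.49$.

Accept when fewer than a share $.345$ of the bits differ. With $b$ bits, Hoeffding's inequality bounds either error probability by $\exp(-2b(.145)^2)\le e^{-b/24}$. ∎

**The greedy rule has no short fingerprint.** Bar-Yossef et al. (2004) prove the following. If two parties hold $a,b\in\{0,\dots,m\}^n$ with $m\ge2$, then distinguishing $\|a-b\|_\infty\le1$ from $\|a-b\|_\infty=m$ with bounded error takes $\Omega(n/m^2)$ bits of communication.

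Take one task with $K=2n+2$ policies, and set
$$p=(a/m,\ \mathbf 1-a/m,\ 0,\ 1),\qquad y=(b/m,\ \mathbf 1-b/m,\ 0,\ 1).$$
In the first case $\operatorname{err}(y,p)\le2/m$. In the second, some top-scored policy has real outcome $0$, so the greedy regret is $L(p)=1$. At fixed $m$, a fingerprint that separates the two cases has $\Omega(K)$ bits.
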